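# Ethical Dilemmas in Continuous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Yew axiomatized a modality for ethical dilemmas in games whose actions form an unstructured set. This paper asks what becomes of their logic when actions vary continuously, as steering angles do. We consider games with finitely many agents, a compact connected metric space of actions, and nonempty upper semicontinuous outcome sets. For one agent, two additional axioms give a sound and weakly complete system. For two or more agents, no effective axiomatization exists: validity is $\Pi^0_1$-complete, even for formulae of modal depth one without sacrifice limits. We also determine exactly which families of coalitions have a decidable logic, both with rational sacrifice limits and without limits.

## Introduction

A car $a$ that can no longer stop will kill either Alice or Bob, but not both. Let $p$ stand for Alice's death. If the car can only go left or right, then each action commits it to $p$ or to $\neg p$. Naumov and Yew (2021) call this a dilemma and write it as $[a:p,\neg p]$. They observe that the dilemma disappears if a third action leaves the victim to chance.

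A real car chooses a steering angle. Between the angles that kill Alice and those that kill Bob lies a borderline angle, at which an arbitrarily small disturbance decides the matter. Suppose that we count every outcome obtainable by arbitrarily small disturbances as possible. Then the third action is always present, and $[a:p,\neg p]$ is false whenever all angles are permitted.

Other dilemmas survive. If a middle range of angles kills both pedestrians, then every angle still commits the car to the death of a specific person. A moral constraint that forbids the borderline angle also restores the dilemma. Which laws, then, govern dilemmas in continuous games?

With two cars, the answer involves more than connectedness. Suppose that exactly one of four pedestrians will die, as in Table 1.

| $a\backslash b$ | hard left | hard right |
|---|---|---|
| hard left | Alice | Bob |
| hard right | Carol | Dave |

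*Table 1: The victim at extreme steering angles.*

Assume that an extreme angle of $a$ confines the victim to the corresponding row, whatever $b$ does, and that an extreme angle of $b$ confines the victim to the corresponding column. By the Lebesgue covering theorem, however we fill in the intermediate angles, some pair of angles leaves three people at risk. Thus, individual commitments put boundary conditions on the square of joint actions, while joint commitments restrict how the square can be filled. We show that such filling problems encode the word problem for groups.

Our results for continuous games with finitely many agents are as follows.

1. For one agent, the only new laws are that play does not terminate and that $[a:\varphi,\neg\varphi]$ is false when sacrifice is unlimited.
2. For two or more agents, the valid formulae are not recursively enumerable.
3. Suppose that formulae may mention only coalitions from a family $\mathcal F$. Without sacrifice limits, the logic is decidable exactly when every coalition in $\mathcal F$, and every nonempty difference of two of them, has a *leader*: a member that belongs to all coalitions in $\mathcal F$ that meet this set. With rational sacrifice limits, it is decidable exactly when $\mathcal F$ consists of singletons. In all other cases it is $\Pi^0_1$-complete.

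## Overview

The next three sections define continuous games and recall the dilemma modality. After discussing related work, we show that finite tables suffice to describe continuous models. We then prove the negative and the positive halves of the classification. The last technical section axiomatizes the single-agent case.

## Continuous Games with Normalized Costs

Fix a finite nonempty set $\mathcal A$ of agents and countably infinitely many propositional variables. The first definition is that of Naumov and Yew, with the mechanism written as a set-valued function.

**Definition 1.** A *game* consists of

1. a set $W$ of states and a set $\Delta$ of actions;
2. a set $M(w,\delta)\subseteq W$ of *outcomes* for each state $w$ and each *profile* $\delta\in\Delta^{\mathcal A}$;
3. a cost $\|d\|_w^a\in[0,+\infty]$ for each action $d$, state $w$, and agent $a$, such that each agent has an action of cost zero in each state;
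4. a valuation of the propositional variables on $W$.

**Definition 2.** A game is *continuous* if

1. $\Delta$ is a compact connected metric space;
2. all sets $M(w,\delta)$ are nonempty;
3. for each state $w$, each profile $\delta$ has an open neighborhood $U$ such that $M(w,\delta')\subseteq M(w,\delta)$ for all $\delta'\in U$.

Powers of $\Delta$ carry the maximum metric. Item 3 is upper semicontinuity, with $W$ discrete. Item 2 prevents a game from terminating at the borderline actions. Costs are not restricted further.

Finite games give rise to continuous ones by rounding.

**Definition 3.** A *table* is a game with finitely many states, actions $\{0,\dots,n\}$, and nonempty outcome sets. A *rounding* of $d\in[0,n]$ is an integer $i$ with $|d-i|\le 1/2$. Tuples are rounded coordinatewise.

The *smoothing* of a table has the same states and valuation, and the actions $[0,n]$. The outcomes of a profile are all outcomes of its roundings. An action with two roundings costs $+\infty$. An action $d$ with a single rounding $i$ costs
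$$\|i\|_w^a+\frac{|d-i|}{1/2-|d-i|}.$$

A smoothing is a continuous game, because every rounding of a point sufficiently close to $d$ is a rounding of $d$. Its costs are continuous functions into $[0,+\infty]$, and rounding never increases a cost.

## Syntax

A *coalition* is a nonempty set of agents. A *sacrifice function* is a map $s:\mathcal A\to[0,+\infty]$, whose values we call *limits*. The formulae are
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid[C:X]_s,$$
where $C$ is a coalition and $X$ is a finite nonempty set of formulae. The *weak dilemma* $[\![C:X]\!]_s$ abbreviates $\bigvee_{\varnothing\ne Y\subseteq X}[C:Y]_s$. We omit the subscript when all limits are $+\infty$.

For a nonempty family $\mathcal F$ of coalitions, $\Phi_{\mathcal F}$ is the set of formulae whose coalitions belong to $\mathcal F$ and whose finite limits are rational. Its subset $\Phi^\infty_{\mathcal F}$ consists of the formulae in which all limits are $+\infty$.

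## Semantics

A profile $\delta$ is *$s$-admissible* at $w$ if $\|\delta(a)\|_w^a\le s(a)$ for every agent $a$. A *strategy* of $C$ is an element of $\Delta^C$. It *$s$-forces* $\varphi$ at $w$ if $\varphi$ is true in all outcomes of all $s$-admissible profiles that extend it. We write $\delta=_C\delta'$ if the two profiles agree on $C$.

**Definition 4** (Naumov and Yew). Variables and Boolean connectives have their usual meaning. A triple $(C,X,s)$ *holds* at $w$ if every strategy of $C$ $s$-forces some member of $X$ at $w$. We put $w\Vdash[C:X]_s$ if $(C,X,s)$ holds at $w$ and $(C,Y,s)$ fails at $w$ for every nonempty $Y\subsetneq X$.

Thus, $w\Vdash[\![C:X]\!]_s$ exactly when $(C,X,s)$ holds at $w$. The triple fails exactly when it has a *refutation*: a family of $s$-admissible profiles $\delta^\varphi$, for $\varphi\in X$, that agree on $C$ and such that each $\delta^\varphi$ has an outcome falsifying $\varphi$.

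Unless stated otherwise, "valid" and "satisfiable" refer to continuous games.

## Literature Review

Naumov and Yew (2021) prove strong completeness of their system over all games and suggest that filtration would give decidability. Goranko and Enqvist (2018) study a related modality that describes which outcomes a strategy leaves open. Ciardelli (2026) axiomatizes inquisitive action logic and proves it decidable; that logic expresses weak dilemmas of individual agents without sacrifice. None of these works puts a topology on actions. Herzig and Schwarzentruber (2008) prove undecidability of group STIT logic with at least three agents. Our negative result needs only two agents and no nested modalities.

The observation that a continuous choice between two discrete results has a borderline case is Buridan's principle (Lamport 2012). Our axiom for it is analogous to the connectedness axiom of Shehtman (1999). Kontchakov et al. (2013) obtain undecidability from connectedness in spatial logics, whose languages speak directly about regions of a space.

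We borrow the idea of reducing from loop contractibility from distributed computing (Gafni and Koutsoupias 1999; Herlihy and Rajsbaum 1997). What we add is an encoding of this problem by dilemmas, and a characterization of the families of coalitions for which no such encoding is possible.

## Continuous Games vs Finite Tables

The following notation depends on a formula $\chi$. Let $\Sigma$ be its set of subformulae. Let $R$ consist of $0$, $+\infty$, and the limits occurring in $\chi$. A *test* is a triple $(C,X,s)$ such that $\varnothing\ne X\subseteq X'$ for some $[C:X']_s\in\Sigma$.

Let $G'$ be a game whose states are among those of a game $G$ and have the same valuation. We say that $G'$ *imitates* $G$ if the same tests hold in both games at each state of $G'$, when the formulae inside the tests are given the truth values they have in $G$.

**Lemma 1.** *If $G'$ imitates $G$, then each state of $G'$ satisfies the same members of $\Sigma$ in both games.*

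*Proof.* Use structural induction. The truth of $[C:X]_s$ is determined by tests whose formulae are proper subformulae of it. ∎

**Lemma 2.** *In a continuous game, if the set of $s$-admissible profiles at $w$ is compact, then the set of strategies of $C$ that $s$-force $\varphi$ at $w$ is open.*

*Proof.* By item 3 of Definition 2, the profiles with an outcome falsifying $\varphi$ form a closed set. Its intersection with the admissible profiles is compact. The projection of this intersection to $\Delta^C$ is compact too, and it is the complement of the set in question. ∎

Call a continuous game *tame* if it has at most $2^{|\Sigma|}$ states, all its costs belong to $R$, and only finitely many actions ever have finite cost. In a tame game, each set of admissible profiles is a product of finite sets and copies of $\Delta$. Hence, Lemma 2 always applies.

**Lemma 3.** *If $\chi$ is satisfiable, then it is satisfiable in a tame game.*

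*Proof.* Group the states by the members of $\Sigma$ that they satisfy. Keep one representative of each group, and replace every outcome by its representative. The resulting game is continuous and imitates the original one.

At each remaining state, choose a zero-cost profile and a refutation of each failing test. Mark the finitely many actions in these profiles. Round the costs of marked actions up to the nearest member of $R$, and give all other actions cost $+\infty$. Costs have not decreased, so tests that held still hold. The chosen refutations are still admissible, so tests that failed still fail. Now apply Lemma 1. ∎

If continuity is not required, one can simply delete the unmarked actions and obtain a model of computably bounded size. So, for rational limits, the logic of all games is decidable, as is the logic of games with nonempty outcome sets. The undecidability below is therefore due to the topology.

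The next lemma is our tool for building tables.

**Lemma 4.** *Let $G$ be a tame game, and let $T$ be a table with the same states and valuation and with actions $\{0,\dots,n\}$. Suppose that for each state $w$ there is a map $g$ from profiles of $T$ to profiles of $G$ such that $e$ and $g(e)$ have the same outcomes at $w$, and for each test $(C,X,s)$:*

*(a) $e$ is $s$-admissible at $w$ if and only if $g(e)$ is;*

*(b) if the test holds at $w$ in $G$, then for each $t\in[0,n]^C$ there is one $\varphi\in X$ that is $s$-forced by $g(e)|_C$ whenever $e|_C$ is a rounding of $t$;*

*(c) if the test fails at $w$ in $G$, then some refutation of it is the image under $g$ of a family of profiles that agree on $C$.*

*Then the smoothing of $T$ imitates $G$.*

*Proof.* Suppose that the test holds in $G$. Every outcome of an admissible extension of $t$ is an outcome of an admissible integer profile $e$ such that $e|_C$ rounds $t$. By (a), this outcome satisfies the formula given by (b). If the test fails in $G$, then by (a) the family in (c) refutes it in the smoothing. ∎

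We use two standard facts. Every open cover of a compact metric space has a *Lebesgue number*: an $\varepsilon>0$ such that each set of diameter less than $\varepsilon$ lies in one member of the cover. Any two points of a connected metric space are joined by an *$\varepsilon$-chain*: a finite sequence with consecutive distances less than $\varepsilon$.

**Theorem 1.** *A formula $\chi$ is satisfiable if and only if it is satisfiable in the smoothing of a table with costs in $R$. Consequently, the satisfiable formulae of each language $\Phi_{\mathcal F}$ are recursively enumerable.*

*Proof.* Smoothings are continuous. For the other direction, take a tame model of $\chi$. If a test $(C,X,s)$ holds at a state, then the sets of strategies forcing the members of $X$ form an open cover of $\Delta^C$. Let $\varepsilon$ be a common Lebesgue number of these finitely many covers.

At each state, choose a zero-cost profile and a refutation of each failing test. Let $d_0,\dots,d_n$, with $n\ge1$, be an $\varepsilon$-chain through all actions in these profiles. Put $g(e)(a)=d_{e(a)}$. Define a table by giving action $i$ the costs of $d_i$, and profile $e$ the outcomes of $g(e)$. Conditions (a) and (c) of Lemma 4 hold by construction. Condition (b) holds because the roundings of a strategy correspond to a set of diameter less than $\varepsilon$.

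Finally, truth in a smoothing is computable. Indeed, in a refutation, each action with a single rounding can be replaced by that rounding. So it suffices to inspect the multiples of $1/2$. ∎

In particular, the logic does not change if we insist that $\Delta=[0,1]$ and that costs be continuous.

## Ethical Dilemma vs Loop Contraction

**Definition 5.** Fix a family $\mathcal F$ of coalitions. A *leader* of a set $S$ of agents is a member of $S$ that belongs to every coalition in $\mathcal F$ intersecting $S$. The family is *led* if every nonempty set $E\setminus H$, where $E\in\mathcal F$ and $H\in\mathcal F\cup\{\varnothing\}$, has a leader.

Chains and families of pairwise disjoint coalitions are led. Writing coalitions as strings, the family $\{a,b,ab\}$ is not led. The family $\{ac,bc,abc\}$ is led, but ceases to be so when the coalition $c$ is added.

A simplicial complex is *flag* if every set of vertices that are pairwise joined by edges is a simplex. We use the following form of the Novikov–Boone theorem:

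> Deciding whether a given edge loop in a given finite flag complex is contractible is $\Sigma^0_1$-complete under many-one reductions.

Indeed, the halting problem reduces to the word problem for finitely presented groups (Rotman 1995, Chapter 12). A presentation and a word effectively yield a triangulated presentation complex and an edge loop that is contractible exactly when the word is trivial. Barycentric subdivision makes the complex flag.

Fix a nonempty family $\mathcal F$ and put $k=|\mathcal F|$. Let $K$ be a finite flag complex with vertex set $V$. Call two vertices *adjacent* if they are equal or joined by an edge. Let $\gamma:[0,N]\to K$ be the piecewise linear loop through consecutively adjacent vertices $\gamma_0,\dots,\gamma_N$. By repeating the base point, we may assume that $N\ge2k+3$ and that $\gamma_i=\gamma_0$ whenever $i\le k+1$ or $i\ge N-k-1$.

**Definition 6.** A *label* is a triple $(i,j,v)\in\{0,\dots,N\}^2\times V$ such that

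- $v=\gamma_0$ if $i\le k$, or $i\ge N-k$, or $j\ge N-k$;
- $v=\gamma_i$ if $j\le k$.

A *filling* is an array of labels $(i_{xy},j_{xy},v_{xy})$, where $0\le x,y\le m$, with two properties.

**(F1)** If two positions differ by at most one in each coordinate, then the first components of their labels differ by at most one, so do the second components, and the third components are adjacent.

**(F2)** For all $x,y$, we have $i_{0y}\le k$, $\;i_{my}\ge N-k$, $\;j_{x0}\le k$, and $j_{xm}\ge N-k$.

A filling is *straight* if $i_{xy}$ depends only on $x$, $j_{xy}$ depends only on $y$, $\;i_{0y}=j_{x0}=0$, and $i_{my}=j_{xm}=N$.

**Lemma 5.** *If a filling exists, then $\gamma$ is contractible. If $\gamma$ is contractible, then a straight filling exists.*

*Proof.* Given a filling, triangulate $[0,m]^2$ by cutting each unit square along a diagonal. By (F1) and the flag property, $(x,y)\mapsto v_{xy}$ extends to a simplicial map into $K$. By (F2), the left, right, and top sides map to $\gamma_0$. So the bottom side maps to a contractible loop.

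This loop is $\gamma\circ\beta$, where $\beta$ is the piecewise linear path through $i_{00},\dots,i_{m0}$. The path starts in $[0,k]$ and ends in $[N-k,N]$, and $\gamma$ is constant on both intervals. Deforming $\beta$ linearly into $x\mapsto Nx/m$ therefore gives a based homotopy from this loop to $\gamma$.

Conversely, suppose that $\gamma$ is contractible. Then there is a continuous map $h:[k+1,N-k-1]^2\to K$ that equals $\gamma$ on the bottom side and $\gamma_0$ on the other three sides. Extend $h$ to $[0,N]^2$ by composing it with the nearest-point projection.

View $K$ as a subset of $\mathbb R^V$ through barycentric coordinates. Choose an odd positive integer $z$ such that points at distance at most $1/z$ have images at distance less than $1/|V|$, in the maximum metrics. Put $m=zN$. Let $i_{xy}$ and $j_{xy}$ be the integers nearest to $x/z$ and $y/z$; they are unique because $z$ is odd. Let $v_{xy}$ be a vertex with the largest coordinate in $h(x/z,y/z)$.

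These triples are labels. In the first clause of Definition 6, the value of $h$ is $\gamma_0$. In the second, it is $\gamma(x/z)$, whose largest coordinate is that of $\gamma_{i_{xy}}$.

The coordinate of $v_{xy}$ is at least $1/|V|$, so it is still positive at each neighboring position. Hence, the vertices chosen at neighboring positions lie in a common simplex. The remaining requirements are immediate. ∎

We now describe fillings by formulae. Take a variable $p_\lambda$ for each label $\lambda$, and let $\mathsf{One}$ say that exactly one of them is true. Write $q_0$ and $q_1$ for the variables of the labels $(0,0,\gamma_0)$ and $(N,N,\gamma_0)$.

The formula $[\![C:\neg p_\lambda,\neg p_\mu]\!]$ says that no strategy of $C$ leaves both labels possible. Let $\mathsf I_C$ be the conjunction of these formulae over all pairs of labels whose first components differ by more than one. Define $\mathsf J_C$ in the same way for second components, and $\mathsf V_C$ for nonadjacent third components. Put
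$$\theta_E=[E:\mathsf{One}]\wedge\mathsf I_E\wedge\mathsf J_E\wedge\mathsf V_E.$$

**Lemma 6.** *Let $w\Vdash\theta_E$ in a continuous game, and let $A\subseteq\mathcal A$. Suppose that profiles $\delta^0,\delta^1$ have outcomes at $w$ satisfying $q_0,q_1$, respectively. Then there are sequences $d^c_0,\dots,d^c_m$ from $\delta^0(c)$ to $\delta^1(c)$, for $c\in\mathcal A$, each constant if its endpoints coincide, such that the profiles*
$$\delta_{xy}(c)=\begin{cases}d^c_x,&c\in A,\\ d^c_y,&c\notin A\end{cases}$$
*have outcomes $u_{xy}$ whose labels satisfy (F1), with $u_{00}\Vdash q_0$ and $u_{mm}\Vdash q_1$.*

*Proof.* Let $\varepsilon$ be a Lebesgue number of the cover given by item 3 of Definition 2. Take $\varepsilon$-chains of a common length $m\ge1$, constant where the endpoints coincide. Choose $u_{00}$ and $u_{mm}$ as required, and the other outcomes arbitrarily.

Profiles at neighboring positions are at distance less than $\varepsilon$. So their chosen outcomes are both outcomes of a single profile, and $\theta_E$ gives (F1). ∎

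For the converse direction, a straight filling and two distinct agents $a,b$ define a table $T_{ab}$. Its states are the labels, with $p_\lambda$ true only at $\lambda$. Its actions are $0,\dots,m$. Actions $0$ and $m$ cost zero, and the others cost one. At every state, the only outcome of a profile $e$ is the label at position $(e(a),e(b))$.

Two roundings of an action differ by at most one. Hence, the smoothing of $T_{ab}$ satisfies $\mathsf I_C$ whenever $a\in C$, $\;\mathsf J_C$ whenever $b\in C$, and $\theta_E$ whenever $a,b\in E$.

**Lemma 7.** *If $\mathcal F$ is not led, then satisfiability in $\Phi^\infty_{\mathcal F}$ is $\Sigma^0_1$-hard.*

*Proof.* Let $S=E\setminus H$ be a nonempty set without a leader, as in Definition 5. For $c\in S$, let $\operatorname{cl}(c)$ be the intersection of the coalitions in $\mathcal F$ that contain $c$. Choose $a\in S$ for which $A=\operatorname{cl}(a)$ is minimal under inclusion. Since $a$ is not a leader, there is $b\in S$ with $a\notin B=\operatorname{cl}(b)$. In particular, $a\ne b$. We claim that
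$$A\cap B\subseteq H.\tag{1}$$
Otherwise, since $A\subseteq E$, some $c\in S$ belongs to $A\cap B$. Then $\operatorname{cl}(c)\subseteq A\cap B\subsetneq A$, contrary to minimality.

Let $\eta$ be $\neg[\![H:\neg q_0,\neg q_1]\!]$ if $H\neq\varnothing$, and $\neg[E:\neg q_0]\wedge\neg[E:\neg q_1]$ otherwise. In both cases, $\eta$ says that there are profiles $\delta^0=_H\delta^1$ with outcomes satisfying $q_0$ and $q_1$, respectively. We show that
$$\chi=\theta_E\wedge\eta\wedge\bigwedge_{a\in C\in\mathcal F}\mathsf I_C\wedge\bigwedge_{b\in C\in\mathcal F}\mathsf J_C$$
is satisfiable if and only if $\gamma$ is contractible.

$(\Leftarrow)$: By Lemma 5, there is a straight filling. The smoothing of $T_{ab}$ satisfies $\eta$ because $a,b\notin H$. It satisfies the other conjuncts as noted above.

$(\Rightarrow)$: Let $w\Vdash\chi$. We first show that if $\delta=_A\delta'$, then the first components of the labels of any outcome of $\delta$ and any outcome of $\delta'$ differ by at most $k$.

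List the coalitions in $\mathcal F$ containing $a$ as $C_1,\dots,C_h$, where $h\le k$. Put $\delta_0=\delta$. For $1\le l\le h$, let $\delta_l$ agree with $\delta$ on $C_1\cap\dots\cap C_l$ and with $\delta'$ elsewhere. Then $\delta_h=\delta'$ and $\delta_{l-1}=_{C_l}\delta_l$. Each of these profiles has an outcome, and $\mathsf I_{C_l}$ bounds the change at step $l$ by one. This proves the bound. The same argument applies to $B$ and second components.

Apply Lemma 6 to $A$ and the profiles given by $\eta$. We have $\delta_{0y}=_A\delta^0$ and $\delta_{my}=_A\delta^1$. By (1), the sequences of the agents in $A\cap B$ are constant, so also $\delta_{x0}=_B\delta^0$ and $\delta_{xm}=_B\delta^1$. The two bounds now give (F2). By Lemma 5, $\gamma$ is contractible. ∎

With sacrifice limits, a single coalition suffices.

**Lemma 8.** *If some $E\in\mathcal F$ has two distinct members $a,b$, then satisfiability in $\Phi_{\mathcal F}$ is $\Sigma^0_1$-hard.*

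*Proof.* Let $s_0$ be identically zero. Let $s_1$ be zero at $a$ and $+\infty$ elsewhere. Let $s_2$ be $+\infty$ at $a$ and zero elsewhere. For $l=1,2$, let $\psi_l$ be the disjunction of all $p_\lambda$ such that the $l$-th component of $\lambda$ is $0$ or $N$. Consider
$$\chi=\theta_E\wedge[E:\psi_1]_{s_1}\wedge[E:\psi_2]_{s_2}\wedge\neg[E:\neg q_0]_{s_0}\wedge\neg[E:\neg q_1]_{s_0}.$$

If $\gamma$ is contractible, then the smoothing of $T_{ab}$ satisfies $\chi$, because its zero-cost actions are exactly $0$ and $m$.

Conversely, let $w\Vdash\chi$. The last two conjuncts give zero-cost profiles $\delta^0,\delta^1$ to which Lemma 6 applies with $A=\{a\}$. The profiles $\delta_{0y}$ and $\delta_{my}$ are $s_1$-admissible, so $i_{0y},i_{my}\in\{0,N\}$. Since $i_{00}=0$, $\;i_{mm}=N$, and $N>1$, property (F1) yields $i_{0y}=0$ and $i_{my}=N$ for all $y$. In the same way, $s_2$ yields $j_{x0}=0$ and $j_{xm}=N$ for all $x$. So (F2) holds, and $\gamma$ is contractible by Lemma 5. ∎

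**Theorem 2.** *If $|\mathcal A|\ge2$, then validity of formulae without sacrifice limits is $\Pi^0_1$-complete. This remains true for formulae of modal depth one in which each modality has at most two alternatives. In particular, no sound system with a recursively enumerable set of theorems is complete for continuous games.*

*Proof.* Apply Lemma 7 to the family $\{a,b,ab\}$. The formulae constructed there have the stated form. Theorem 1 gives the upper bound. ∎

## Ethical Dilemma and Leadership

We now show that the remaining cases are decidable. The idea is to replace a game by one in which leaders move each coalition along one-dimensional paths, so that no square has to be filled.

If an agent belongs to no coalition of a led family, then adding its singleton keeps the family led. We therefore assume in this section that $\mathcal F$ covers $\mathcal A$.

**Lemma 9.** *If $\mathcal F$ is led, then for each $H\in\mathcal F\cup\{\varnothing\}$ there is a function $r_H$ on $\mathcal A\setminus H$ that is constant on each nonempty set $E\setminus H$ with $E\in\mathcal F$, and takes its value in that set.*

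*Proof.* Suppose that two such sets $S=E\setminus H$ and $S'=E'\setminus H$ intersect. Let $r$ and $r'$ be leaders of $S$ and $S'$. Since $E'$ meets $S$, we have $r\in S'$. Likewise, $r'\in S$. Any coalition in $\mathcal F$ that meets $S'$ contains $r'$, hence meets $S$, hence contains $r$. So $r$ is a leader of $S'$.

Intersecting sets thus have the same leaders. Order the agents, and let $r_H(a)$ be the first leader of any set $E\setminus H$ containing $a$. ∎

Write $r$ for $r_\varnothing$. Since $r_H(a)$ shares a coalition with $a$,
$$r(r_H(a))=r(a),\quad\text{and in particular}\quad r(r(a))=r(a).\tag{2}$$

Return to the notation $\Sigma$ and $R$ for a formula $\chi\in\Phi_{\mathcal F}$. Let $\ell$ be the sum of $|X|$ over all tests $(C,X,s)$, and put $L=2^\ell$. At a state of a tame game, call two profiles *compatible* if, for each test $(C,X,s)$ that holds there, their restrictions to $C$ $s$-force a common member of $X$. Every profile is compatible with itself.

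**Lemma 10.** *Let $H\subseteq\mathcal A$ and $\delta=_H\delta'$. At each state of a tame game, there are profiles $\delta=\delta_0,\dots,\delta_L=\delta'$ that all agree on $H$ and are consecutively compatible.*

*Proof.* The set $P$ of profiles that agree with $\delta$ on $H$ is a connected space. By Lemma 2, each profile is compatible with all sufficiently close profiles. So the components of the compatibility graph on $P$ are open in $P$, and there is only one.

The *signature* of a profile is the set of pairs $((C,X,s),\varphi)$ such that $(C,X,s)$ is a test, $\varphi\in X$, and the restriction of the profile to $C$ $s$-forces $\varphi$. There are at most $L$ signatures, and compatibility depends only on them. On a shortest path from $\delta$ to $\delta'$, the profiles before the last have distinct signatures, since otherwise the path could be shortened. So the path has at most $L$ steps. Pad it by repetitions. ∎

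**Lemma 11.** *Suppose that $\mathcal F$ is led and $\chi\in\Phi^\infty_{\mathcal F}$, or that $\mathcal F$ consists of singletons and $\chi\in\Phi_{\mathcal F}$. If $\chi$ is satisfiable, then it is satisfiable in the smoothing of a table with at most $2^{|\Sigma|}$ states, costs in $R$, and actions $\{0,\dots,n\}$, where $n=3\ell L$.*

*Proof.* The family is led in both cases. Take a tame model of $\chi$ and fix a state $w$. We define a map $g$ and table costs at $w$ that satisfy Lemma 4. The outcomes of a table profile $e$ are defined to be those of $g(e)$.

Let $\delta^*$ be a zero-cost profile at $w$. If no test fails at $w$, then take $g$ constantly $\delta^*$ and all costs zero. Assume from now on that some test fails.

*Paths.* For each failing test $\alpha=(H,X,s)$, choose a refutation $\delta^1,\dots,\delta^m$, where $m=|X|$. Lemma 10 gives consecutively compatible profiles $P_\alpha(0),\dots,P_\alpha(mL)$ such that

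- $P_\alpha(0)=\delta^*$, and $P_\alpha(jL)=\delta^j$ for $1\le j\le m$;
- all profiles $P_\alpha(\tau)$ with $\tau\ge L$ agree on $H$.

For each failing test in turn, list the *positions*
$$(\alpha,0),(\alpha,1),\dots,(\alpha,mL),\dots,(\alpha,1),(\alpha,0).$$
The combined list has at most $n$ entries. Repeat its last entry as needed, and number the entries $0,\dots,n$.

*The map.* Given a table profile $e$ and an agent $a$, let $(\alpha,\tau)$ be position number $e(r(a))$, and let $H$ be the coalition of $\alpha$. Put $g(e)(a)=P_\alpha(\tau_a)(a)$, where
$$\tau_a=\begin{cases}\min\{\tau,\;L+e(r_H(a))\},&\text{if } r(a)\in H\text{ and }a\notin H,\\ \tau,&\text{otherwise.}\end{cases}$$

*Condition (a).* If $\chi\in\Phi^\infty_{\mathcal F}$, then let all table costs be zero. All profiles of both games are admissible.

Otherwise, $\mathcal F$ consists of singletons, so $r(a)=a$ and $g(e)(a)$ depends only on $e(a)$. For agent $a$, give action $e(a)$ the cost of $g(e)(a)$. Action $0$ then has cost zero, and (a) holds.

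*Condition (b).* Let $(C,X,s)$ be a test that holds at $w$, and let $t\in[0,n]^C$. Let $c\in C$ be the value of $r$ on $C$. Consider a profile $e$ such that $e|_C$ rounds $t$. Let $(\alpha,\tau)$ be position number $e(c)$, and let $H$ be the coalition of $\alpha$.

If $c\notin H$ or $C\subseteq H$, put $\sigma=\tau$. Otherwise, put $\sigma=\min\{\tau,L+e(c')\}$, where $c'\in C\setminus H$ is the value of $r_H$ on $C\setminus H$. Then
$$g(e)=_C P_\alpha(\sigma).\tag{3}$$
Indeed, $\tau_a=\sigma$ for $a\in C$, except possibly when $a\in H$ and $L\le\sigma<\tau=\tau_a$. In that case, $P_\alpha(\sigma)$ and $P_\alpha(\tau)$ agree at $a$.

Now let $e$ vary. The value $e(c)$ ranges over at most two consecutive integers. If their positions belong to different tests, then both have $\tau=0$, and the right-hand side of (3) is always $\delta^*$. Otherwise, $\alpha$ is fixed. Then $\tau$, and $e(c')$ if it is used, each vary by at most one, and hence so does $\sigma$.

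In either case, the right-hand side of (3) ranges over one profile or two compatible profiles. Their restrictions to $C$ force a common member of $X$, as required.

*Condition (c).* Let $\alpha=(H,X,s)$ fail at $w$, with the chosen refutation $\delta^1,\dots,\delta^m$. Let $x_j$ be a number of the position $(\alpha,jL)$. Define
$$e^j(a)=\begin{cases}x_m,&a\in H,\\ x_j,&a\notin H\text{ and }r(a)\notin H,\\ (j-1)L,&a\notin H\text{ and }r(a)\in H.\end{cases}$$
These profiles agree on $H$. We check that $g(e^j)(a)=\delta^j(a)$ for each agent $a$, using (2).

- If $r(a)\notin H$, then $e^j(r(a))=x_j$, so $\tau_a=jL$.
- If $r(a)\in H$ and $a\in H$, then $e^j(r(a))=x_m$. So $g(e^j)(a)=\delta^m(a)=\delta^j(a)$.
- If $r(a)\in H$ and $a\notin H$, then $e^j(r(a))=x_m$ and $e^j(r_H(a))=(j-1)L$. So $\tau_a=\min\{mL,jL\}=jL$.

Lemmas 4 and 1 complete the proof. ∎

**Theorem 3 (classification).** *Let $\mathcal F$ be any nonempty family of coalitions.*

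1. *Validity in $\Phi^\infty_{\mathcal F}$ is decidable if $\mathcal F$ is led, and $\Pi^0_1$-complete otherwise.*
2. *Validity in $\Phi_{\mathcal F}$ is decidable if $\mathcal F$ consists of singletons, and $\Pi^0_1$-complete otherwise.*

*Proof.* In the positive cases, Lemma 11 leaves finitely many tables to inspect, since only the variables of the formula matter. Truth in their smoothings is computable by the proof of Theorem 1. The negative cases follow from Lemmas 7 and 8 together with Theorem 1. ∎

## Axioms

In this section $\mathcal A=\{a\}$, and limits may be arbitrary elements of $[0,+\infty]$.

Let $\mathsf{NY}$ be the system of Naumov and Yew (2021). It has the propositional tautologies, the Combination, Monotonicity, Minimality, and No Alternatives axioms, and three rules: Modus Ponens,
$$\frac{\varphi}{[C:\varphi]_s},\qquad\text{and}\qquad\frac{\{\varphi\to f(\varphi)\mid\varphi\in X\}}{[C:X]_s\to[\![C:f(X)]\!]_s},$$
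where $f$ maps formulae to formulae. We use two of their results. First, the axioms are true in all games. Second, if $\varphi$ does not follow by Modus Ponens from a set $\Gamma$ and the theorems of $\mathsf{NY}$, then some state of some game satisfies $\Gamma$ and falsifies $\varphi$.

We write $\vdash\varphi$ for derivability in $\mathsf{NY}$ extended by two axiom schemes:

1. Nontermination: $\neg[a:\bot]_s$.
2. Buridan: $\neg[a:\varphi,\neg\varphi]$, with limit $+\infty$.

**Theorem 4 (soundness).** *If $\vdash\varphi$, then $\varphi$ is valid in single-agent continuous games.*

*Proof.* Each rule preserves truth in all states of a fixed game. Nontermination is valid because a zero-cost action exists and has an outcome.

Suppose that $w\Vdash[a:\varphi,\neg\varphi]$. The actions forcing $\varphi$ and the actions forcing $\neg\varphi$ cover $\Delta$. These two sets are open by Lemma 2, and they are disjoint because outcome sets are nonempty. By connectedness, one of them is all of $\Delta$. This contradicts the minimality requirement in Definition 4. ∎

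**Theorem 5 (weak completeness).** *If $\varphi$ is valid in single-agent continuous games, then $\vdash\varphi$.*

*Proof.* Suppose that $\nvdash\varphi$, and put $\chi=\neg\varphi$. Let $\Gamma$ be the set of theorems of the extended system. By the completeness result quoted above, some state $w_0$ of some game $G$ satisfies $\Gamma\cup\{\chi\}$. If $\psi\in\Gamma$, then $[a:\psi]\in\Gamma$. So every state reachable from $w_0$ satisfies $\Gamma$. Discard all other states.

Group the states by the members of $\Sigma$ that they satisfy, and choose representatives. Each group is defined by a Boolean combination of members of $\Sigma$. Fix a representative $w$. For an action $d$, let $O(d)$ be the set of representatives of its outcomes at $w$. Call $d$ *live* if $O(d)\ne\varnothing$. By Nontermination, some zero-cost action is live.

Join two live actions $d,d'$ when $O(d)\cap O(d')\neq\varnothing$. We claim that this graph is connected. Otherwise, take one component, and let $\psi$ define the union of the groups represented in its sets $O(d)$. Actions in the component force $\psi$ but not $\neg\psi$. The other live actions force $\neg\psi$ but not $\psi$. Actions that are not live force both. Hence, $w\Vdash[a:\psi,\neg\psi]$, contrary to the Buridan axiom.

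With one agent, a refutation consists of a single live action. Choose a walk $d_0,\dots,d_m$ through a live zero-cost action and a refuting action for each test that fails at $w$. Using repetitions, we can take the same $m$ for all representatives. Define a table on the representatives as follows. At $w$,

- action $2i$ has outcomes $O(d_i)$ and the cost of $d_i$, for $0\le i\le m$;
- action $2i+1$ has outcomes $O(d_i)\cap O(d_{i+1})$ and cost $+\infty$, for $0\le i<m$.

For every action of the smoothing, there is an action $d_i$ of no greater cost such that $O(d_i)$ contains all its outcomes. So tests that hold in $G$ still hold. Each chosen refuting action has a copy, so failing tests still fail. The smoothing therefore imitates $G$. By Lemma 1, it falsifies $\varphi$ at the representative of $w_0$. ∎

## Conclusion

For a single agent, the effect of continuity on dilemmas is captured by nontermination and Buridan's principle. For two or more agents, no effective list of laws captures it. Every satisfiable specification still has a model described by a finite table, but Theorem 2 implies that no computable function bounds the size of that table.

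Without sacrifice limits, decidability returns exactly for led families of coalitions. With rational sacrifice limits, even one coalition of two agents is enough to lose it, because the limits can fix the boundary of the square of joint actions. The exact complexity of the decidable cases is left open.
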